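# Projection Pursuit Learning: The Optimal Number of Directions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many directions does a projection pursuit network need in a high dimensional space, and how does the answer depend on the smoothness of the target? We settle this for Gaussian inputs, arbitrary node functions, and directions chosen without knowledge of the target's orientation. For targets of angular frequency $n$ and radial frequency $m$ in $d$ dimensions, an explicit formula gives the required number within absolute constant factors whenever $n\le d$. The formula has a phase transition at $n(n-1)=2m(d-1)$, which separates angular smooth from Laplacian smooth functions. On the angular side we find the exact optimal error as the degree and the dimension grow: no set of directions does better than a uniformly random one. We also bound the possible gain from fitting the directions to the target.

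## 1 Introduction

Projection pursuit regression (PPR) (Friedman and Stuetzle, 1981; Huber, 1985) approximates a function on $R^d$ by a sum of ridge functions

$$\sum_{i=1}^N g_i(\theta_i^T\mathbf x),\qquad |\theta_i|=1. \tag{1}$$

The node functions $g_i$ are arbitrary, so a lower bound for (1) applies to every one hidden layer network with the same directions. Errors are measured in $L^2(\phi_d)$, where $\phi_d$ is the standard Gaussian measure.

Donoho and Johnstone (1989) found that in the plane, with equispaced directions, (1) profits from angular smoothness, whereas kernel methods profit from Laplacian smoothness. Zhao and Atkeson took the question to $d$ dimensions. They used a basis $J_{njm}$ of $L^2(\phi_d)$ with angular frequency $n$, radial frequency $m$ and degree $k=n+2m$. With $N$ uniformly random directions, their Monte Carlo scheme approximates $J_{njm}$ with relative squared error $(\Lambda_{n,m}-1)/N$, where

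$$\Lambda_{n,m}=\frac{2^k\,m!\,\Gamma(n+m+d/2)}{k!\,\Gamma(d/2)} . \tag{2}$$

At a given degree, $\Lambda_{n,m}$ is least for radial elements and greatest for harmonic ones. They concluded that PPR favors angular smooth functions in high dimensions.

This compares the errors of a single scheme. Well designed directions and optimal node functions might change the picture. We solve the optimization problem that this leaves open. The directions may depend on $n$, $m$ and $d$ but, as in both earlier papers, not on the orientation of the target. The node functions are the best possible.

- There is an explicit number $N^*_{n,m}$ such that relative squared error $\epsilon$ requires at least $(1-\epsilon)N^*_{n,m}$ directions and is achieved with at most $(1/\epsilon+n/d)N^*_{n,m}$ (Theorem 1).
- For angular smooth elements, the least error over all sets of $N$ directions is $\Lambda_{n,m}/(\Lambda_{n,m}+N)+o(1)$ as $k,d\to\infty$ at any relative rate. A rescaling of the Monte Carlo scheme attains it (Theorem 3).
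- For Laplacian smooth elements that scheme can be exponentially wasteful. Random directions with least squares node functions remain nearly optimal (Theorem 2).

The usual lower bound methods do not reach these results. Dimension counting (Barron, 1993; Maiorov, 1999) sees only the number of independent targets. At fixed degree this is of order $d^n$, while the true answer is of order $d^{n+m}$. Correlation arguments need bounded node functions. For example, Bortolotto, Ganacim and Oliveira (2026) prove a bound of order $\sqrt{\Lambda_{0,m}}/B$ for radial targets when $\|g_i\|\le B$.

For unrestricted node functions, Oskolkov (2007) compared radial and harmonic targets on the disk, and Konovalov, Leviatan and Maiorov (2008) treated radial classes on a ball of fixed dimension. In high dimensions, Yehudai and Shamir (2019) and Ghorbani, Mei, Misiakiewicz and Montanari (2021) established limitations of random directions. Our lower bounds hold for every set of directions.

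We start from a rank inequality that goes back to Welch (1974). Vybíral (2020) and Hinrichs, Krieg, Novak and Vybíral (2021) used it to bound quadrature errors for kernels that are squares, and the case $n=0$ of the lower bound in Theorem 1 follows from their work. The new step is to view a ridge function as a random walk on angular frequencies. Stopping the walk at frequency $n$ makes the inequality applicable at every frequency. Conditioning the walk on its endpoint gives the exact constant.

Section 2 gives examples and Section 3 defines the error. Section 4 derives the random walk from approximation with one direction. Sections 5 and 6 treat arbitrary and uniformly distributed directions. Section 7 discusses the curse of dimensionality and directions fitted to the target. Proofs are in the appendix.

## 2 Examples

**Example 1: a radial function.** The function $|\mathbf x|^2-d$ is the sum of the $d$ orthogonal ridge functions $x_i^2-1$. Keeping $N\le d$ of them leaves relative squared error $1-N/d$. Here $N^*_{0,1}=d$, so the lower bound of Theorem 1 is attained exactly.

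**Example 2: a harmonic function.** No single projection sees more than a fraction $2^{1-k}$ of the energy of $\mathrm{Re}\,(x_1+ix_2)^k$. Yet $k$ equispaced directions in the $(x_1,x_2)$ plane represent it exactly, with large node functions that cancel. Thus $N$ directions can achieve far more than $N$ times what one direction achieves. A lower bound has to control such cancellation.

**Example 3: degree 8 in 100 dimensions.** Formula (10) below gives these values, from the radial to the harmonic element.

| $(n,m)$ | $(0,4)$ | $(2,3)$ | $(4,2)$ | $(6,1)$ | $(8,0)$ |
|---|---|---|---|---|---|
| independent targets | $1$ | $5.0\times10^3$ | $4.4\times10^6$ | $1.6\times10^9$ | $3.2\times10^{11}$ |
| $N^*_{n,m}$ | $1.1\times10^6$ | $1.4\times10^7$ | $2.6\times10^8$ | $7.3\times10^9$ | $3.2\times10^{11}$ |

## 3 The Basis and the Approximation Error

Throughout, $d\ge3$ and $k=n+2m$. The letters $C$ and $c$ denote positive absolute constants.

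Give the unit sphere $\Omega_d$ its uniform probability measure. Let $S_{nj}$, $1\le j\le h_n$, be real orthonormal spherical harmonics of degree $n$. Then

$$h_n=\binom{n+d-1}{d-1}-D_n,\qquad D_n=\binom{n+d-3}{d-1}=h_{n-2}+h_{n-4}+\cdots,$$

and direct computation gives

$$\frac{D_n}{h_n}=\frac{n(n-1)}{(d-1)(2n+d-2)}\le \frac nd . \tag{3}$$

Let $P_n$ be the Legendre polynomial of dimension $d$, with $P_n(1)=1$. The addition theorem (Müller, 1966) states that

$$\sum_j S_{nj}(\theta)S_{nj}(\eta)=h_nP_n(\theta^T\eta). \tag{4}$$

For $\mathbf x=r\xi$, let $J_{njm}$ be $(-1)^mr^nS_{nj}(\xi)L_m^{n+d/2-1}(r^2/2)$ divided by its norm, where $L^\alpha_m$ is a Laguerre polynomial. These functions form an orthonormal basis of $L^2(\phi_d)$. Let $E_{n,m}$ be their span over $j$. The spaces with $n+2m=k$ together span the multivariate Hermite polynomials of degree $k$.

Put $\psi_\theta(\mathbf x)=H_k(\theta^T\mathbf x)/\sqrt{k!}$, where $H_k$ is the monic Hermite polynomial. Then

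$$\langle\psi_\theta,\psi_\eta\rangle=(\theta^T\eta)^k,\qquad \langle J_{njm},\psi_\theta\rangle=\frac{S_{nj}(\theta)}{\sqrt{\Lambda_{n,m}}}. \tag{5}$$

The first identity is classical. The second is Lemma 2 of Zhao and Atkeson in our normalization.

For $\Theta=(\theta_1,\dots,\theta_N)$, let $\mathcal R(\Theta)$ be the closure of the set of sums (1) with $g_i\in L^2(\phi_1)$. Expanding each $g_i$ in Hermite polynomials shows that $\mathcal R(\Theta)$ is the orthogonal sum of its parts of each degree. Its part of degree $k$ is spanned by $\psi_{\theta_1},\dots,\psi_{\theta_N}$.

**Definition 1** *The average relative error of $\Theta$ is*

$$ARE_{n,m}(\Theta)=\frac1{h_n}\sum_{j}\operatorname{dist}\big(J_{njm},\mathcal R(\Theta)\big)^2 .$$

*For $0<\epsilon<1$, let $N_{n,m}(\epsilon)$ be the least $N$ for which some $\Theta$ has $ARE_{n,m}(\Theta)\le\epsilon$.*

These errors determine the error for any function of unknown orientation. The spaces $E_{n,m}$ of a given degree are inequivalent irreducible representations of the orthogonal group. So if $f$ has components $f_{n,m}\in E_{n,m}$ and $U$ is a uniformly random orthogonal matrix, Schur's lemma gives

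$$\mathbb E\operatorname{dist}\big(f\circ U,\mathcal R(\Theta)\big)^2=\sum_{n,m}\|f_{n,m}\|^2\,ARE_{n,m}(\Theta). \tag{6}$$

Let $\mu(n)=n(n+d-2)$ be the eigenvalue of the negative Laplace–Beltrami operator on $S_{nj}$, and put

$$G=k(d-1)-\mu(n)=2m(d-1)-n(n-1). \tag{7}$$

**Definition 2** *The pair $(n,m)$ is on the **angular side** if $G>0$, and on the **Laplacian side** if $G<0$.*

We will see that $k(d-1)$ is the mean of $\mu$ for a ridge function of degree $k$. The angular side therefore consists of the targets that oscillate with angle more slowly than a ridge function of the same degree.

## 4 One Direction and a Random Walk

By (4) and (5), the energy of $\psi_\theta$ at angular frequency $l$ is

$$w_k(l)=h_l/\Lambda_{l,(k-l)/2},\qquad l=k,k-2,\dots$$

We set $w_k(l)=0$ for other $l$. Parseval's identity gives

$$t^k=\sum_l w_k(l)P_l(t). \tag{8}$$

The coefficients in the recurrence

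$$tP_l=\frac{l+d-2}{2l+d-2}P_{l+1}+\frac{l}{2l+d-2}P_{l-1}$$

are nonnegative and sum to one. They are the transition probabilities of a random walk $X_0,X_1,\dots$ on the nonnegative integers, and

$$t^iP_l=\sum_{l'}\Pr(X_{i}=l'\mid X_0=l)\,P_{l'} . \tag{9}$$

From now on $X_0=0$, so that $w_k(l)=\Pr(X_k=l)$. Define

$$N^*_{n,m}=\Lambda_{n,m}\Pr(X_k\ge n)=\Lambda_{n,m}\sum_{i=0}^m\frac{h_{n+2i}}{\Lambda_{n+2i,\,m-i}} . \tag{10}$$

**Lemma 1** *(a) The variable $\mu(X_j)$ has mean $j(d-1)$ and variance $2(d-1)j(j-1)$.*

*(b) Suppose $G>0$, $m\ge2$ and $4\le j\le k$, and put $\rho=1+G/(k(k-1))$. Conditionally on $X_k=n$, the variable $\mu(X_j)$ has mean $j(d-1)-(\rho-1)j(j-1)$ and variance at most $2\rho(d-1)j(j-1)$.*

**Lemma 2** *We have $h_n\le N^*_{n,m}\le\Lambda_{n,m}$, and*

$$N^*_{n,m}\ge\Big(1-\frac{2k(k-1)(d-1)}{G^2}\Big)\Lambda_{n,m}\ \text{ if } G>0,\qquad N^*_{n,m}\le\frac{k(k-1)}{|G|}\,h_n\ \text{ if } G<0 .$$

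*For fixed $k$ and $d$, the number $N^*_{n,m}$ is strictly increasing in $n$.*

Thus $N^*_{n,m}$ follows the Monte Carlo constant on the angular side, and the number of independent targets on the Laplacian side.

## 5 Using Arbitrary Directions

For polynomials $F_1,F_2$, write $F_1\succeq F_2$ if $F_1-F_2$ is a nonnegative combination of the $P_l$. By Schoenberg (1942), $F\succeq0$ if and only if every matrix $[F(\theta_i^T\theta_{i'})]$ is positive semidefinite. By Schur's product theorem, products of such polynomials have the same property.

Approximate $J_{njm}$ by $\sum_i c_{ij}\psi_{\theta_i}$. Introduce the vectors $\mathbf c_i=(c_{ij})_j$ and $\mathbf b_i=h_n^{-1/2}(S_{nj}(\theta_i))_j$ in $R^{h_n}$, and put

$$T=\sum_i \mathbf c_i^T\mathbf b_i,\qquad Q(F)=\sum_{i,i'}\mathbf c_i^T\mathbf c_{i'}\,F(\theta_i^T\theta_{i'}).$$

The functional $Q$ is linear, and $Q(F)\ge0$ when $F\succeq0$. By (5),

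$$h_n\,ARE_{n,m}(\Theta)=\min_{\mathbf c_1,\dots,\mathbf c_N}\Big(h_n-2\sqrt{h_n/\Lambda_{n,m}}\;T+Q(t^k)\Big).$$

Minimizing over $T$ shows that, for $\kappa>0$,

$$Q(t^k)\ge\kappa T^2\ \text{ for all }(\mathbf c_i)\quad\Longrightarrow\quad ARE_{n,m}(\Theta)\ge1-\frac1{\kappa\Lambda_{n,m}} . \tag{11}$$

Two lemmas supply such a bound. The first is a vector valued form of the inequality of Vybíral (2020); see also Khare (2021).

**Lemma 3** *If $A\succeq0$, then $Q(A^2P_n)\ge A(1)^2\,T^2/N$. Also $Q(P_n)\ge T^2/h_n$.*

The second finds polynomials of the form $A^2P_n$ inside $t^k$.

**Lemma 4** *Let $\tau$ be the first time at which the walk reaches $n$. Then*

$$t^k\succeq\sum_{i=0}^m\Pr(\tau=k-2i)\,t^{2i}P_n ,$$

*and the probabilities on the right sum to at least $\Pr(X_k\ge n)$.*

**Theorem 1** *Every set $\Theta$ of $N$ directions satisfies*

$$ARE_{n,m}(\Theta)\ge1-\frac N{N^*_{n,m}} . \tag{12}$$

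*For every $N>D_n$, some set of $N$ directions satisfies*

$$ARE_{n,m}(\Theta)\le\frac{N^*_{n,m}}{N^*_{n,m}+N-D_n}. \tag{13}$$

*Consequently, for all $n$, $m$, $d$ and $\epsilon$,*

$$(1-\epsilon)\,N^*_{n,m}\le N_{n,m}(\epsilon)\le\Big(\frac1\epsilon+\frac nd\Big)N^*_{n,m}. \tag{14}$$

By Lemma 2, the quantity $N^*_{n,m}$ increases at every step from the radial to the harmonic elements. The preference for angular smoothness is therefore a property of the architecture, and does not depend on the Monte Carlo scheme.

## 6 Using Uniformly Distributed Directions

The directions in (13) depend on the degree. Independent uniform directions serve all degrees at once. When $n\le d$ they cost at most an extra factor $C\log d$.

**Theorem 2** *Let $\Theta$ consist of $N$ independent uniform directions. Then*

$$\mathbb E\,ARE_{n,m}(\Theta)\le\frac{\Lambda_{n,m}}{\Lambda_{n,m}+N}. \tag{15}$$

*Moreover, $\mathbb E\,ARE_{n,m}(\Theta)\le\epsilon$ whenever*

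$$N\ge2\Big(1+\frac nd\Big)\Big(\frac{N^*_{n,m}}\epsilon+D_n\log(n+d)\Big). \tag{16}$$

Bounds of this kind, with other logarithmic factors, are known for general random features (Bach, 2017). The value (15) needs no least squares fit. It is achieved by multiplying the unbiased estimator of Zhao and Atkeson by $N/(N+\Lambda_{n,m})$. On the angular side this simple rule is asymptotically the best possible.

**Theorem 3** *Let $0<\gamma\le1$, $k\ge1$ and $\mu(n)\le(1-\gamma)k(d-1)$. Then for every $N$,*

$$\frac{\Lambda_{n,m}}{\Lambda_{n,m}+N}-\frac{C}{\gamma^4\min(k,d)}\ \le\ \inf_\Theta ARE_{n,m}(\Theta)\ \le\ \frac{\Lambda_{n,m}}{\Lambda_{n,m}+N}. \tag{17}$$

*In particular, for fixed $\gamma$ and $\epsilon$,*

$$N_{n,m}(\epsilon)\sim\frac{1-\epsilon}{\epsilon}\,\Lambda_{n,m}\qquad\text{as }\min(k,d)\to\infty .$$

Thus spherical designs, Gaussian quadrature points and clusters of nearly parallel directions cannot save any fixed fraction of the hidden units at a fixed accuracy. Example 1 shows that the degree must grow for this to hold.

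## 7 The Curse of Dimensionality

For fixed $n$ and $m$ and $d\to\infty$, the walk moves upward with probability tending to one at each step. Hence

$$N^*_{n,m}\sim\frac{2^m\,m!}{k!}\,d^{\,n+m}.$$

Each unit of degree spent on angular oscillation costs a factor $d$. Each unit spent on radial oscillation costs $\sqrt d$.

Now let $n/d\to\alpha$ and $m/d\to\beta$, and put $\chi(x)=x\log x$. Theorem 1, Lemma 2 and Stirling's formula give the exact exponential rate for every fixed $\epsilon$:

$$\frac{\log N_{n,m}(\epsilon)}d\to\begin{cases}\frac12\chi(2\beta)+\frac12\chi(1+2\alpha+2\beta)-\chi(\alpha+2\beta),&\alpha^2<2\beta,\\[2pt] \chi(1+\alpha)-\chi(\alpha),&\alpha^2>2\beta .\end{cases}$$

The first expression is the rate of $\Lambda_{n,m}$. It is strictly larger than the second when $\alpha^2\neq2\beta$. On the Laplacian side, least squares node functions therefore save an exponential factor over the Monte Carlo scheme.

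For a general function, Zhao and Atkeson obtain squared error $\sigma^2(f)/N$, where $\sigma^2(f)=\sum\|f_{n,m}\|^2(\Lambda_{n,m}-1)$. Theorem 3 shows that $\sigma$ is the true cost of angular smooth functions. Suppose that all components of $f$ satisfy its hypothesis and have degree at least $k_0$. By (6), (15) and (17), the least mean squared error of $N$ directions on a randomly oriented copy of $f$ is

$$\min_{u}\Big(\|f-u\|^2+\frac{\sigma^2(u)+\|u\|^2}N\Big),$$

up to an additive term $C\|f\|^2/(\gamma^4\min(k_0,d))$.

We finally let the directions depend on the target. For radial targets this changes nothing, and Theorems 1 and 3 describe the best $N$ term approximation. For other targets we have the following bounds.

**Theorem 4** *Consider sums (1), with directions depending on $f$, that approximate a function $f\in E_{n,m}$ of norm one with squared error at most $1/4$. Put $L=d\log(n+2)$.*

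*(a) For every $f$, such a sum has $N\ge 3N^*_{n,m}/(4h_n)$.*

*(b) For some $f$, every such sum has $N\ge c\,h_n/L$.*

*(c) For some $f$, every such sum with $\sum_i\|g_i\|^2\le B^2$ has $N\ge c\,\Lambda_{n,m}/(B^2L)$.*

By (a) and (b), the hardest target needs at least $c\,(N^*_{n,m}/L)^{1/2}$ directions. Learning the directions therefore cannot turn an exponential requirement into a subexponential one. If $G\le-\gamma k(d-1)$, then (b) and Lemma 2 give the stronger bound $c\gamma N^*_{n,m}/(k\log(n+2))$.

Part (c) applies to the basic PPR algorithm, which repeatedly subtracts a conditional expectation of the residual. Each step is an orthogonal projection, so $B=1$. On its hardest target, that algorithm improves on the Monte Carlo count by at most a factor $CL$, on either side of the transition.

## 8 Conclusion

In high dimensions, the number of directions needed for a target of unknown orientation is governed by $N^*_{n,m}$. A target is angular smooth when it oscillates with angle more slowly than a ridge function of the same degree. For such targets, random directions with rescaled Monte Carlo node functions are asymptotically optimal. For Laplacian smooth targets, random directions are still nearly optimal, but the node functions must be fitted jointly.

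Two gaps remain in these results. The bounds in (14) differ by a factor of order $n/d$ when $n$ is much larger than $d$. For directions fitted to a nonradial angular smooth target, with unrestricted node functions, Theorem 4 determines the exponential rate only within a factor of two.

## 9 Appendix

We write $\Lambda=\Lambda_{n,m}$, $N^*=N^*_{n,m}$ and $W=\Pr(X_k\ge n)$, so that $N^*=\Lambda W$.

**Proof of Lemma 1:**

The operator $\mathcal L=-(1-t^2)\,\partial_t^2+(d-1)t\,\partial_t$ satisfies

$$\mathcal LP_l=\mu(l)P_l,\qquad (\mu(j)-\mathcal L)\,t^j=j(j-1)t^{j-2}.$$

Put $Y=\mu(j)-\mu(X_j)$ and $b=\mu(j)-\mu(j-2)=4j+2d-8$. Apply $\mu(j)-\mathcal L$, and then $\mu(j-2)-\mathcal L$, to $t^j=\mathbb E P_{X_j}$. This gives

$$\mathbb E[YP_{X_j}]=j(j-1)t^{j-2},\qquad \mathbb E[Y(Y-b)P_{X_j}]=j(j-1)(j-2)(j-3)t^{j-4}. \tag{18}$$

At $t=1$ we obtain $\mathbb EY=j(j-1)$ and

$$\operatorname{Var}Y=j(j-1)\big[(j-2)(j-3)+b-j(j-1)\big]=2(d-1)j(j-1).$$

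Since $\mu(j)=j(d-1)+j(j-1)$, this proves (a).

Comparing coefficients of $P_l$ in the first identity of (18) gives

$$\big(\mu(j)-\mu(l)\big)w_j(l)=j(j-1)\,w_{j-2}(l). \tag{19}$$

Therefore

$$\frac{w_{k-2}(n)}{w_k(n)}=\rho,\qquad \rho':=\frac{w_{k-4}(n)}{w_{k-2}(n)}=1+\frac{G-2(d-1)}{(k-2)(k-3)} .$$

Multiply (18) by $t^{k-j}$, take the coefficient of $P_n$ using (9), and divide by $w_k(n)$. We find

$$\mathbb E[Y\mid X_k=n]=j(j-1)\rho,\qquad \mathbb E[Y(Y-b)\mid X_k=n]=j(j-1)(j-2)(j-3)\rho\rho' .$$

The first identity gives the stated mean. The conditional variance is

$$j(j-1)\rho\left[2(d-1)+\frac{(j-2)(j-3)}{(k-2)(k-3)}\big(G-2(d-1)\big)-\frac{j(j-1)}{k(k-1)}\,G\right].$$

For $4\le j\le k$ the first fraction is at most the second. As $G>0$, the bracket is at most $2(d-1)$. ∎

**Proof of Lemma 2:**

The first claim follows from $w_k(n)\le W\le1$. If $G>0$, the event $X_k<n$ puts $\mu(X_k)$ at least $G$ below its mean. Chebyshev's inequality and Lemma 1(a) give the stated bound.

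If $G<0$, rewrite (19) as

$$\big(\mu(l)-k(d-1)\big)w_k(l)=k(k-1)\big(w_k(l)-w_{k-2}(l)\big)$$

and sum over $l\ge n$. This gives

$$|G|\,W\le k(k-1)\big(\Pr(X_k\ge n)-\Pr(X_{k-2}\ge n)\big)\le k(k-1)\,w_k(n),$$

because $X_{k-2}<n\le X_k$ forces $X_k=n$. Now multiply by $\Lambda$.

For monotonicity, (2) and (10) give, for $m\ge1$,

$$\frac{\Lambda_{n+2,m-1}}{\Lambda_{n,m}}=\frac{n+m+d/2}{m},\qquad N^*_{n,m}=h_n+\frac m{n+m+d/2}\,N^*_{n+2,m-1}. \tag{20}$$

The numbers $u_n=h_n/(n+d/2-1)=2(n+d-3)!/(n!\,(d-2)!)$ are nondecreasing in $n$. Starting from $N^*_{n,0}=h_n$, induction on $m$ in (20) gives $N^*_{n,m}\ge(n+m+d/2-1)u_n$. Hence

$$N^*_{n+2,m-1}-N^*_{n,m}=\frac{n+d/2}{n+m+d/2}N^*_{n+2,m-1}-h_n\ge(n+d/2)u_{n+2}-h_n>0 .\qquad ∎$$

**Proof of Lemma 3:**

Every real square matrix satisfies $(\operatorname{tr}Z)^2\le\operatorname{rank}(Z)\,\|Z\|_F^2$. Choose real vectors $\mathbf a_i$ with $\mathbf a_i^T\mathbf a_{i'}=A(\theta_i^T\theta_{i'})$, and put

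$$Z=\sum_{i=1}^N(\mathbf a_i\otimes \mathbf c_i)(\mathbf a_i\otimes \mathbf b_i)^T .$$

This matrix has rank at most $N$ and trace $A(1)T$. By (4), $\mathbf b_i^T\mathbf b_{i'}=P_n(\theta_i^T\theta_{i'})$, so $\|Z\|_F^2=Q(A^2P_n)$. This proves the first inequality. For the second, use the $h_n\times h_n$ matrix $Z=\sum_i\mathbf c_i\mathbf b_i^T$. ∎

**Proof of Lemma 4:**

Since $X_s$ has the parity of $s$, the number $k-\tau$ is even. By (9) and the Markov property, the coefficient of $P_l$ on the right is $\Pr(\tau\le k,\ X_k=l)$. The coefficient on the left is $\Pr(X_k=l)$, which is at least as large. The walk has unit steps, so $X_k\ge n$ implies $\tau\le k$. ∎

**Proof of Theorem 1:**

Lemma 4, followed by Lemma 3 with $A=t^i$, gives $Q(t^k)\ge WT^2/N$. Now (11) gives (12).

For (13) we use volume sampling (Deshpande, Rademacher, Vempala and Wang, 2006). The computation follows Guruswami and Sinop (2012) and Belhadji, Bardenet and Chainais (2020).

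List the basis elements of degree $k$ as $v_1,\dots,v_M$. For uniform $\theta$, (5) shows that the matrix $\mathbb E[\langle\psi_\theta,v_s\rangle\langle\psi_\theta,v_{s'}\rangle]$ is diagonal. Its entry is $p_s=1/\Lambda_{l,(k-l)/2}$ when $v_s$ has angular frequency $l$. In particular the $\psi_\theta$ span the whole space of degree $k$, so we may assume $N<M$.

Draw $\Theta$ with density proportional to $\|\omega\|^2$, where $\omega=\psi_{\theta_1}\wedge\dots\wedge\psi_{\theta_N}$. For an $N$ element set $I$, let $\omega_I=\det[\langle\psi_{\theta_i},v_s\rangle]_{i\le N,\,s\in I}$. Expanding the determinant shows that $\omega_I^2$ has mean $N!\prod_{s\in I}p_s$ under independent uniform directions. Also

$$\|\omega\|^2=\sum_I\omega_I^2,\qquad \operatorname{dist}(v_s,\mathcal R(\Theta))^2\,\|\omega\|^2=\|v_s\wedge\omega\|^2=\sum_{I\not\ni s}\omega_I^2 .$$

Fix $v_s\in E_{n,m}$. Let $e_r$ be the elementary symmetric polynomial of degree $r$ in the numbers $p_{s'}$, $s'\ne s$. Under our density,

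$$\mathbb E\operatorname{dist}(v_s,\mathcal R(\Theta))^2=\frac{e_N}{e_N+e_{N-1}/\Lambda}.$$

Exactly $D_n$ indices have frequency below $n$. The numbers $p_{s'}$ of the other indices sum to $W$. Each monomial of $e_N$ contains at least $N-D_n$ of these other indices, so $(N-D_n)e_N\le We_{N-1}$. The last display is therefore at most $N^*/(N^*+N-D_n)$. Averaging over $v_s\in E_{n,m}$ proves (13).

Finally, take $N=D_n+\lceil(1/\epsilon-1)N^*\rceil$. By (3) and $1\le h_n\le N^*$, this is at most $(n/d+1/\epsilon)N^*$. ∎

**Proof of Theorem 2:**

Work in the space of degree $k$, with $l$ ranging over $k,k-2,\dots$. Write $\Lambda_l=\Lambda_{l,(k-l)/2}$, and let $\Pi_l$ be the projection onto frequency $l$. Let $R_i$ be the projection onto the orthogonal complement of $\psi_{\theta_1},\dots,\psi_{\theta_i}$. Put $\psi=\psi_{\theta_{i+1}}$ and

$$a_l(i)=\frac{\mathbb E\operatorname{tr}(\Pi_lR_i)}{h_l},\qquad y_i=\mathbb E\|R_i\psi\|^2 .$$

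We must bound $a_n(N)$. If $y_i=0$ for some $i<N$, all the errors vanish, so assume otherwise. The second moment operator of $\psi$ is $\sum_l\Pi_l/\Lambda_l$. Hence

$$y_i=\sum_lw_k(l)a_l(i),\qquad w_k(l)a_l(i)=\mathbb E\langle\Pi_l\psi,R_i\psi\rangle\le\sqrt{w_k(l)}\;\mathbb E\|\Pi_lR_i\psi\| .$$

Adding $\psi$ lowers $\operatorname{tr}(\Pi_lR_i)$ by $\|\Pi_lR_i\psi\|^2/\|R_i\psi\|^2$, which is read as zero if $R_i\psi=0$. By the Cauchy–Schwarz inequality, the mean of this quantity is at least $w_k(l)a_l(i)^2/y_i$. Therefore

$$a_l(i+1)\le a_l(i)-\frac{a_l(i)^2}{\Lambda_ly_i}\le\frac{a_l(i)}{1+a_l(i)/(\Lambda_ly_i)} .$$

With $s_i=\sum_{r<i}1/y_r$, induction gives $a_l(i)\le\Lambda_l/(\Lambda_l+s_i)$. Since $y_r\le1$, we have $s_N\ge N$. This proves (15).

Now let $\Phi(s)=\sum_lh_l\log(1+s/\Lambda_l)$. The bound on $a_l(i)$ gives $y_i\le\Phi'(s_i)$. The numbers $z_l=1/(\Phi'(s_i)(\Lambda_l+s_i))$ satisfy $\sum_lh_lz_l=1$, so they lie in $[0,1]$. Thus

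$$\Phi(s_{i+1})-\Phi(s_i)\ge\sum_lh_l\log(1+z_l)\ge\log2 .$$

It follows that $a_n(N)\le\epsilon$ as soon as $N\log2\ge\Phi(\Lambda/\epsilon)$.

The terms of $\Phi(\Lambda/\epsilon)$ with $l\ge n$ sum to at most $N^*/\epsilon$. For $l<n$, (20) gives $1\le\Lambda/\Lambda_l\le(n+d)^{(n-l)/2}$, and so

$$\log\Big(1+\frac{\Lambda}{\epsilon\Lambda_l}\Big)\le\frac1\epsilon+\frac{n-l}2\log(n+d).$$

Moreover,

$$\sum_{l<n}h_l\,\frac{n-l}2=\sum_{l<n}\binom{l+d-1}{d-1}\le\binom{n+d-2}d\le\Big(1+\frac nd\Big)D_n .$$

Using $D_n\le(n/d)N^*$, we obtain $\Phi(\Lambda/\epsilon)\le(1+n/d)\big(N^*/\epsilon+D_n\log(n+d)\big)$. This shows that (16) suffices. ∎

**Proof of Theorem 3:**

The upper bound is (15). For the lower bound, put $\delta=1/(\gamma^4\min(k,d))$. We may assume that $\delta$ is below a small absolute constant, since otherwise the claim is trivial for large $C$.

We will find a polynomial $F\preceq t^k$ to which the first inequality of Lemma 3 applies, which has $F(1)$ near one, and which contains almost none of the $P_n$ term of $t^k$. The two inequalities of Lemma 3 can then be added.

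Let $j=\lfloor\gamma k/4\rfloor$ and $k'=k-2j\ge(1-\gamma/2)k$. Since $\mu(n)\ge n(d-1)$, the hypothesis gives $n\le(1-\gamma)k\le k'$. As $\delta$ is small, we also have $m\ge2$, $j\ge4$ and $j(j-1)\ge\gamma^2k^2/64$.

*Step 1: the walk reaches $n$ early.* The mean of $\mu(X_{k'})$ exceeds $\mu(n)$ by at least $\gamma k(d-1)/2$. By Lemma 1(a) and Chebyshev's inequality,

$$\Pr(X_{k'}\ge n)\ge1-\frac8{\gamma^2(d-1)}\ge1-C\delta . \tag{21}$$

*Step 2: a walk that ends at $n$ is atypical at time $j$.* We have $G\ge\gamma k(d-1)$, so $\rho-1\ge\gamma(d-1)/k$. Let

$$\mathcal T=\Big\{l:\ \mu(l)\ge j(d-1)-\tfrac12(\rho-1)j(j-1)\Big\}.$$

The threshold is halfway between the two means in Lemma 1. By Chebyshev's inequality, both $\Pr(X_j\notin\mathcal T)$ and $\Pr(X_j\in\mathcal T\mid X_k=n)$ are at most

$$\zeta=\frac{8(d-1)}{j(j-1)}\Big(\frac1{\rho-1}+\frac1{(\rho-1)^2}\Big)\le512\Big(\frac1{\gamma^3k}+\frac1{\gamma^4(d-1)}\Big)\le C\delta .$$

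*Step 3: the decomposition.* Put

$$A=\sum_{l\in\mathcal T}w_j(l)P_l,\qquad F=\sum_{i\ge0}\Pr(\tau=k'-2i)\,(t^iA)^2P_n .$$

Then $0\preceq A\preceq t^j$ and $A(1)\ge1-\zeta$. By Lemma 4 at degree $k'$,

$$F\preceq A^2t^{k'}\preceq A\,t^{k-j}\preceq t^k .$$

By (9), the coefficient of $P_n$ in $At^{k-j}$ is $\Pr(X_j\in\mathcal T,\ X_k=n)\le\zeta w_k(n)$. The same bound therefore holds for the coefficient of $P_n$ in $F$. It follows that

$$t^k\succeq F+(1-\zeta)\,w_k(n)P_n .$$

Apply $Q$, and use both parts of Lemma 3, the bound (21), and $w_k(n)/h_n=1/\Lambda$. We obtain

$$Q(t^k)\ge\Big(\frac{(1-\zeta)^2\Pr(X_{k'}\ge n)}N+\frac{1-\zeta}\Lambda\Big)T^2\ge(1-C\delta)\Big(\frac1N+\frac1\Lambda\Big)T^2 .$$

By (11),

$$ARE_{n,m}(\Theta)\ge1-\frac{1}{1-C\delta}\cdot\frac N{N+\Lambda},$$

which gives (17). The asymptotic formula for $N_{n,m}(\epsilon)$ follows because $\Lambda\ge d\to\infty$, by (2) and (20). ∎

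**Proof of Theorem 4:**

(a) Let $\Pi$ be the projection onto $\mathcal R(\Theta)$. By (12),

$$\tfrac34\le\|\Pi f\|^2\le\sum_j\|\Pi J_{njm}\|^2\le h_nN/N^* .$$

(b) We use the counting method of Maiorov (1999). Warren's theorem, in the form given by Goldberg and Jerrum (1995), states that $h$ real polynomials of degree at most $q$ in $p\le h$ variables take at most $(8eqh/p)^p$ sign patterns in $\{-1,0,1\}^h$.

By (5), the coefficient of $J_{njm}$ in a sum (1) has the form $\sum_iz_iS_{nj}(\theta_i)$, with real $z_i$ independent of $j$. These coefficients are $h=h_n$ polynomials of degree $n+1$ in $p=N(d+1)$ variables.

Suppose that all $2^h$ targets $h^{-1/2}\sum_j\pm J_{njm}$ can be approximated with $N$ directions. If $p>h$, the bound holds. Otherwise, note that each approximation has the correct sign in at least $3h/4$ coordinates. A Hamming ball of radius $h/4$ has at most $2^{0.82h}$ points. Hence

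$$2^{0.18h}\le\big(8e(n+1)h/p\big)^p,$$

which implies $h/p\le C\log(n+2)$.

(c) We first find a spherical harmonic $S=\sum_jz_jS_{nj}$ with $|z|=1$ and $\max|S|^2\le CL$. This is trivial for $n=0$. For $n\ge1$, take independent standard Gaussian $z_j$. Each value $S(\theta)$ then has variance $h_n$, by (4).

By Bernstein's inequality on great circles, $\max|S|$ is at most twice the maximum over a net of geodesic mesh $1/(2n)$. There is such a net with at most $(Cn)^d$ points. A union bound gives $\max|S|^2\le Ch_nL$ with probability at least $0.9$. Also $|z|^2\ge ch_n$ with probability at least $1/2$. Choose $z$ with both properties and normalize it.

Let $f=\sum_jz_jJ_{njm}$. By (5), $|\langle f,g(\theta^T\mathbf x)\rangle|\le C\|g\|\sqrt{L/\Lambda}$ for all $g$ and $\theta$. A sum (1) with squared error at most $1/4$ has inner product at least $1/2$ with $f$. Hence

$$\tfrac12\le C\sqrt{L/\Lambda}\,\sum_i\|g_i\|\le CB\sqrt{NL/\Lambda}.\qquad ∎$$

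## 10 References

Bach, F. (2017) "On the Equivalence between Kernel Quadrature Rules and Random Feature Expansions". *Journal of Machine Learning Research*, 18(21): 1-38.

Barron, A. R. (1993) "Universal Approximation Bounds for Superpositions of a Sigmoidal Function". *IEEE Transactions on Information Theory*, 39: 930-945.

Belhadji, A., Bardenet, R. and Chainais, P. (2020) "Kernel Interpolation with Continuous Volume Sampling". *Proceedings of the 37th International Conference on Machine Learning*.

Bortolotto, C., Ganacim, F. and Oliveira, R. I. (2026) "Depth Separation for Neural Networks under Gaussian Measure". arXiv:2610.28800.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006) "Matrix Approximation and Projective Clustering via Volume Sampling". *Theory of Computing*, 2: 225-247.

Donoho, D. L. and Johnstone, I. M. (1989) "Projection-based Approximation and a Duality with Kernel Methods". *The Annals of Statistics*, 17: 58-106.

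Friedman, J. H. and Stuetzle, W. (1981) "Projection Pursuit Regression". *Journal of the American Statistical Association*, 76: 817-823.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021) "Linearized Two-layers Neural Networks in High Dimension". *The Annals of Statistics*, 49: 1029-1054.

Goldberg, P. W. and Jerrum, M. R. (1995) "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers". *Machine Learning*, 18: 131-148.

Guruswami, V. and Sinop, A. K. (2012) "Optimal Column-based Low-rank Matrix Reconstruction". *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*.

Hinrichs, A., Krieg, D., Novak, E. and Vybíral, J. (2021) "Lower Bounds for the Error of Quadrature Formulas for Hilbert Spaces". *Journal of Complexity*, 65: 101544.

Huber, P. J. (1985) "Projection Pursuit". *The Annals of Statistics*, 13: 435-475.

Khare, A. (2021) "Sharp Nonzero Lower Bounds for the Schur Product Theorem". *Proceedings of the American Mathematical Society*, 149: 5049-5063.

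Konovalov, V. N., Leviatan, D. and Maiorov, V. E. (2008) "Approximation by Polynomials and Ridge Functions of Classes of s-monotone Radial Functions". *Journal of Approximation Theory*, 152: 20-51.

Maiorov, V. E. (1999) "On Best Approximation by Ridge Functions". *Journal of Approximation Theory*, 99: 68-94.

Müller, C. (1966) *Spherical Harmonics*. Lecture Notes in Mathematics, no. 17, Springer.

Oskolkov, K. I. (2007) "Linear and Nonlinear Methods of Relief Approximation". *Contemporary Mathematics. Fundamental Directions*, 25: 126-148.

Schoenberg, I. J. (1942) "Positive Definite Functions on Spheres". *Duke Mathematical Journal*, 9: 96-108.

Vybíral, J. (2020) "A Variant of Schur's Product Theorem and Its Applications". *Advances in Mathematics*, 368: 107140.

Welch, L. R. (1974) "Lower Bounds on the Maximum Cross Correlation of Signals". *IEEE Transactions on Information Theory*, 20: 397-399.

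Yehudai, G. and Shamir, O. (2019) "On the Power and Limitations of Random Features for Understanding Neural Networks". *Advances in Neural Information Processing Systems*, 32.

Zhao, Y. and Atkeson, C. G. "Projection Pursuit Learning: Approximation Properties". MIT Artificial Intelligence Laboratory. A shorter version is "Some Approximation Properties of Projection Pursuit Learning Networks", *Advances in Neural Information Processing Systems*, 4.
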